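\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newenvironment{remark}{\par\medskip\noindent\emph{Remark.}}{\par\medskip}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\vx}{\mathbf x}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vp}{\mathbf p}
\newcommand{\vq}{\mathbf q}
\newcommand{\vh}{\mathbf h}
\newcommand{\vg}{\mathbf g}
\newcommand{\vs}{\mathbf s}
\newcommand{\vb}{\mathbf b}
\newcommand{\vn}{\mathbf n}
\newcommand{\vX}{\mathbf X}
\newcommand{\vY}{\mathbf Y}
\newcommand{\vH}{\mathbf H}
\newcommand{\vM}{\mathbf M}
\newcommand{\vF}{\mathbf F}
\newcommand{\vS}{\mathbf S}
\newcommand{\cc}[1]{\overline{#1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Blind Deconvolution with Additional Autocorrelations:\\ A Short Proof via a Sum of Squares}
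\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Walk, Jung, Pfander and Hassibi: two complex signals with non-zero end coefficients and co-prime $z$-transforms are recovered from their auto- and cross-correlations by a semidefinite feasibility program. We split a feasible matrix into rank-one terms and expand one sum of squares on the unit circle. The sum vanishes, and Euclid's lemma shows that every term is a multiple of the true solution. No duality theory, tangent space, Sylvester rank theorem or self-reciprocal factorization is needed. As by-products we determine exactly when the program has a unique solution, and we bound the error under additive noise.
\end{abstract}

\section{Introduction}

A receiver that observes a signal through an unknown linear time-invariant channel sees only the product of two polynomials, and it needs side information to separate the factors. Correlations are a classical kind of side information. They were used for blind channel identification in \cite{TXHK95}, and they are the data of vectorial phase retrieval \cite{RDN13}. Two signals are determined up to a global phase by their auto- and cross-correlations exactly when all their common zeros lie on the unit circle, see \cite[Thm.~2]{FUCB22} and \cite[Thm.~25]{UFCB23}. Identifiability results of this kind compare one pair of signals with another. They do not by themselves justify the lifted semidefinite program (SDP), where solutions of every rank have to be excluded.

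Jaganathan and Hassibi \cite{JH16} proved that the SDP succeeds for almost all co-prime pairs. Their proof combines a dual certificate, built from a Sylvester matrix, with injectivity of the measurements on a tangent space. Walk, Jung, Pfander and Hassibi \cite{WJPH17} established this injectivity for every co-prime pair with non-zero end coefficients, using a factorization theory of self-reciprocal polynomials. Their theorem was applied to short-message communication in \cite{WJH17} and supplemented by a noise bound for real signals in \cite{WH17}. We are not aware of an earlier proof by a different route.

In this note we prove the theorem directly from the constraints. We show that every rank-one term of a feasible matrix satisfies the \emph{cross relation} known from blind channel identification \cite{XLTK95}. The sum of squares which enforces this relation is a pointwise form of the certificate of \cite{JH16}, and reading a positive-semidefinite matrix as a sum of squares is the standard Gram matrix method \cite{CLR95}. The simplification comes from two observations. On the unit circle the certificate is verified in one line. After that only one scalar is left to determine, so the tangent space can be dropped altogether. The proof is complete at the end of Section~\ref{sec:main}, and the rest of the note treats the two by-products.

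\section{Correlations in the $z$-Domain}

The \emph{$z$-transform} of $\vu=(u_0,\dots,u_{L-1})^T\in\C^L$ is denoted by the corresponding capital letter,
\[
  U(z):=\sum_{k=0}^{L-1}u_kz^{-k}.
\]
It is a polynomial in $z^{-1}$, and degrees and divisibility always refer to this variable. The linear convolution $\vu*\vv$ has the transform $UV$. The \emph{conjugate-time-reversal} of $\vv\in\C^L$ is given by $(\cc{\vv^-})_k:=\cc{v_{L-1-k}}$. On the unit circle $\T$ we have $\cc z=z^{-1}$, so its transform there is $z^{1-L}\cc{V(z)}$. Hence the \emph{correlation}
\begin{equation}\label{eq:corr}
  \vu*\cc{\vv^-}\quad\text{has the transform}\quad z^{1-L}\,U(z)\cc{V(z)}\quad\text{for } z\in\T .
\end{equation}

\section{Blind Deconvolution via SDP without Duality}

Let $L_1,L_2$ be positive integers and $N=L_1+L_2$. We stack $\vx_1\in\C^{L_1}$ and $\vx_2\in\C^{L_2}$ to a column $\vx=(\vx_1;\vx_2)\in\C^N$, and we split $N\times N$ matrices accordingly into four blocks. The measurement map $\A\colon\C^{N\times N}\to\C^{4N-4}$ of \cite{JH16,WJPH17} lists the sums along all diagonals of all four blocks. We use only that $\A$ is linear and that, for every $\vx\in\C^N$,
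\begin{equation}\label{eq:meas}
  \A(\vx\vx^*)=\big(\vx_1*\cc{\vx_1^-};\ \vx_2*\cc{\vx_2^-};\ \vx_1*\cc{\vx_2^-};\ \vx_2*\cc{\vx_1^-}\big).
\end{equation}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[{\cite[Thm.~1]{WJPH17}}]\label{thm:main}
Suppose that $\vx_1\in\C^{L_1}$ and $\vx_2\in\C^{L_2}$ have non-zero first and last coefficients and that $X_1$ and $X_2$ are co-prime. Put $\vx=(\vx_1;\vx_2)$ and $\vb=\A(\vx\vx^*)$. Then $\vx\vx^*$ is the only solution of
\begin{equation}\label{eq:sdp}
  \operatorname{find}\ \vX\in\C^{N\times N}\quad\text{s.t.}\quad \A(\vX)=\vb,\quad \vX\succeq0 .
\end{equation}
In particular, this program recovers $\vx$ up to a global phase.
\end{theorem}

\begin{remark}
For deconvolution one takes $\vx_1$ to be the data and $\vx_2$ to be the conjugate-time-reversal of the channel. Then $\vb$ is given by the channel output and the two autocorrelations.
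\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $\vx\vx^*$ is a solution. Let $\vX$ be any solution. Since $\vX\succeq0$, it is a finite sum $\vX=\sum_r\vv_r\vv_r^*$, and we write $\vv_r=(\vp_r;\vq_r)$ with $\vp_r\in\C^{L_1}$, $\vq_r\in\C^{L_2}$. By \eqref{eq:meas} and \eqref{eq:corr}, the constraint $\sum_r\A(\vv_r\vv_r^*)=\A(\vx\vx^*)$ says that on $\T$
\begin{equation}\label{eq:three}
  \sum_r|P_r|^2=|X_1|^2,\qquad \sum_r|Q_r|^2=|X_2|^2,\qquad \sum_rP_r\cc{Q_r}=X_1\cc{X_2}.
\end{equation}
Expanding the squares and inserting \eqref{eq:three}, we get on $\T$
\begin{equation}\label{eq:sos}
  \sum_r|X_2P_r-X_1Q_r|^2
  =|X_2|^2|X_1|^2+|X_1|^2|X_2|^2-2\operatorname{Re}\big(X_2\cc{X_1}\,X_1\cc{X_2}\big)=0 .
\end{equation}
So for every $r$ the cross relation
\begin{equation}\label{eq:cross}
  X_2P_r=X_1Q_r
\end{equation}
holds on $\T$, and hence as an identity of polynomials. As $X_1$ and $X_2$ are co-prime, $X_1$ divides $P_r$. Since $\deg P_r\le L_1-1=\deg X_1$, we have $P_r=c_rX_1$ for some $c_r\in\C$, and then $Q_r=c_rX_2$ by \eqref{eq:cross}. Thus $\vv_r=c_r\vx$. The first identity in \eqref{eq:three} now gives $\sum_r|c_r|^2=1$, and so $\vX=\sum_r|c_r|^2\,\vx\vx^*=\vx\vx^*$.
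\end{proof}

\begin{remark}
To compare with the earlier proofs, consider the Sylvester map
\begin{equation}\label{eq:sylv}
  \vS(\vp;\vq):=\vx_2*\vp-\vx_1*\vq .
\end{equation}
The mean of \eqref{eq:sos} over $\T$ is the equation $\tr(\vS^*\vS\vX)=0$, and $\vS^*\vS$ is the dual certificate of \cite{JH16,WJPH17}. Thus \eqref{eq:sos} replaces the block Toeplitz computation which places the certificate in the range of $\A^*$ \cite[App.~B]{WJPH17}, and Euclid's lemma replaces Sylvester's rank theorem. The last sentence of the proof replaces the passage to the tangent space \cite[Lem.~3, App.~A]{WJPH17}, the proof of injectivity on that space, and the results on self-reciprocal polynomials behind it \cite[Lems.~1, 2]{WJPH17}.
\end{remark}

\subsection{Ambiguities from Common Zeros}

Equations \eqref{eq:three}--\eqref{eq:cross} were derived without any hypothesis on $\vx$. They can therefore be used to decide uniqueness for all signals, once vanishing end coefficients are counted as zeros.

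\begin{definition}[Zeros of a Signal]
A point $\zeta\in\C\setminus\{0\}$ is a \emph{zero} of $\vu\in\C^L$ if $U(\zeta)=0$. In addition, $\infty$ is a zero of $\vu$ if $u_0=0$, and $0$ is a zero of $\vu$ if $u_{L-1}=0$.
\end{definition}

\begin{theorem}\label{thm:sharp}
Let $\vx=(\vx_1;\vx_2)\neq\mathbf 0$ and $\vb=\A(\vx\vx^*)$. If all common zeros of $\vx_1$ and $\vx_2$ lie on $\T$, then $\vx\vx^*$ is the only solution of \eqref{eq:sdp}. Otherwise \eqref{eq:sdp} has a second solution of rank one.
\end{theorem}

\begin{remark}
The condition and the second assertion are known from the rank-one problem \cite{FUCB22,UFCB23}. The first assertion adds that the relaxation loses nothing: whenever $\vb$ determines $\vx$ up to a global phase, the SDP finds it. The proof is in Appendix~\ref{app:sharp}.
\end{remark}

\section{Robustness}

Assume again the hypotheses of Theorem~\ref{thm:main}. The divisibility argument after \eqref{eq:cross} shows that the map \eqref{eq:sylv} has kernel $\C\vx$. With $\|\cdot\|$ denoting the Euclidean or Frobenius norm, we therefore have
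\[
  \sigma:=\min_{\vv\perp\vx,\ \|\vv\|=1}\frac{\|\vS\vv\|}{\|\vx\|}>0 .
\]
Keeping track of the error terms in the same pointwise computation gives the following bound, which is proved in Appendix~\ref{app:noise}.

\begin{theorem}\label{thm:noise}
Let $\vx$ and $\vb$ be as in Theorem~\ref{thm:main} and let $L=\max\{L_1,L_2\}$. Then every $\vX\succeq0$ satisfies
\begin{equation}\label{eq:stable}
  \|\vX-\vx\vx^*\|\le\frac{4\sqrt L}{\sigma^2}\,\|\A(\vX)-\vb\| .
\end{equation}
In particular, for any noise vector $\vn\in\C^{4N-4}$, every minimizer $\vX^{\#}$ of $\|\A(\vX)-(\vb+\vn)\|$ over $\vX\succeq0$ satisfies $\|\vX^{\#}-\vx\vx^*\|\le8\sqrt L\,\sigma^{-2}\|\vn\|$.
\end{theorem}

\begin{remark}
Robustness was observed numerically in \cite{JH16,WJPH17}. For real signals, Walk and Hassibi \cite[Thm.~2]{WH17} proved a bound which is linear in $\|\vn\|$. Their constant is of order $N^3\sigma^{-2}\sigma_-^{-1}$, where $\sigma_-$ is the analogue of $\sigma$ with $\vx_2$ reversed in time.
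\end{remark}

\section{Conclusion}

Exact recovery by the correlation SDP follows from the identity \eqref{eq:sos} and Euclid's lemma. The same approach shows that the SDP recovers every identifiable pair of signals, and that for the pairs in Theorem~\ref{thm:main} the error grows at most linearly with the noise.

\appendices

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Suppose that all common zeros lie on $\T$. Then $0$ is not a common zero, so by symmetry we may assume $\deg X_1=L_1-1$. Decompose a solution $\vX$ as in the proof of Theorem~\ref{thm:main}, and regard $F_r:=P_r/X_1$ as a rational function of $w=z^{-1}$. By \eqref{eq:cross}, both $F_rX_1=P_r$ and $F_rX_2=Q_r$ are polynomials. Hence a pole $w\in\C$ of $F_r$ would be a common root of $X_1$ and $X_2$ and would lie on $\T$. But \eqref{eq:three} gives $|F_r|\le1$ on $\T$ outside a finite set, so there is no such pole. Thus $X_1$ divides $P_r$, and the proof of Theorem~\ref{thm:main} continues unchanged.

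Now let $\zeta\notin\T$ be a common zero. We use the classical reflection of a zero in the unit circle. Put $\vg=(1,-\zeta)^T$ if $\zeta$ is finite and $\vg=(0,1)^T$ if $\zeta=\infty$. Then $X_i=GR_i$ with polynomials $R_i$ of degree at most $L_i-2$, not both zero (here $R_i=0$ if $L_i=1$). Let $\tilde\vg=\cc{\vg^-}$, and let $\tilde\vx_i\in\C^{L_i}$ have the transform $\tilde GR_i$. Since $|\tilde G|=|G|$ on $\T$, \eqref{eq:corr} and \eqref{eq:meas} give $\A(\tilde\vx\tilde\vx^*)=\vb$. If $\tilde\vx\tilde\vx^*=\vx\vx^*$, then $\tilde\vg$ is a unimodular multiple of $\vg$. This forces $|g_0|=|g_1|$, which contradicts $\zeta\notin\T$.\qed

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

By scaling we may assume $\|\vx\|=1$. Set
\[
  \vH=\vX-\vx\vx^*,\qquad \varepsilon=\|\A(\vH)\|,\qquad \delta=\sqrt L\,\varepsilon/\sigma^2 .
\]
From $(N-1)\sigma^2\le\|\vS\|^2=L_1\|\vx_2\|^2+L_2\|\vx_1\|^2\le N-1$ we get $\sigma\le1$, and so $\varepsilon\le\varepsilon/\sigma\le\delta$. With respect to $\C\vx\oplus\vx^\perp$ we write
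\[
  \vH=t\,\vx\vx^*+\vh\vx^*+\vx\vh^*+\vY,
\]
where $t$ is real, $\vh\perp\vx$ and $\vY=(\mathbf I-\vx\vx^*)\vX(\mathbf I-\vx\vx^*)\succeq0$.

For $z\in\T$ let $\vF(z)$ be the $2\times N$ matrix which maps $(\vp;\vq)$ to $(P(z),Q(z))^T$. Its rows are orthogonal, so its operator norm is $\sqrt L$. We write $\hat\vv=\vF\vv$ for vectors, $\hat\vM=\vF\vM\vF^*$ for matrices, and $\int$ for the mean over $\T$. The Fourier coefficients of the entries of $\hat\vH$ are the components of $\A(\vH)$. Hence $\eta(z):=\|\hat\vH(z)\|$ satisfies $\int\eta^2=\varepsilon^2$. For $\vM\succeq0$ we have $0\le\tr\hat\vM\le L\tr\vM$ and $\int\tr\hat\vM=\tr\vM$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:upper}
  \int\eta\,\tr\hat\vM\le\sqrt L\,\varepsilon\tr\vM=\sigma^2\delta\tr\vM .
\end{equation}
By co-primeness, $\hat\vx$ does not vanish on $\T$. The unit row vector $\vs:=(X_2,-X_1)/\|\hat\vx\|$ satisfies $\vs\hat\vx=0$, and by Parseval's identity
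\begin{equation}\label{eq:lower}
  \sigma^2\|\vv\|^2\le\|\vS\vv\|^2=\int\|\hat\vx\|^2\,|\vs\hat\vv|^2\qquad\text{for }\vv\perp\vx .
\end{equation}

\emph{Bound on $\vY$.} Since $\vs\hat\vx=0$, we have $\vs\hat\vY\vs^*=\vs\hat\vH\vs^*\le\eta$. Apply \eqref{eq:lower} to the terms of a spectral decomposition of $\vY$, and then \eqref{eq:upper} with $\vM=\vx\vx^*$. This gives
\[
  \sigma^2\tr\vY\le\int\|\hat\vx\|^2\,\vs\hat\vY\vs^*\le\int\eta\,\|\hat\vx\|^2\le\sigma^2\delta .
\]
Hence $\|\vY\|\le\tr\vY\le\delta$.

\emph{Bound on $\vh$.} We have $(\vs\hat\vh)\hat\vx^*=\vs\hat\vH-\vs\hat\vY$, where $\|\vs\hat\vH\|\le\eta$. Since $\hat\vY\succeq0$, also $\|\vs\hat\vY\|^2\le(\vs\hat\vY\vs^*)\tr\hat\vY\le\eta\tr\hat\vY$. By \eqref{eq:lower}, the triangle inequality in $L^2$ and \eqref{eq:upper},
\[
  \sigma\|\vh\|\le\varepsilon+\Big(\int\eta\,\tr\hat\vY\Big)^{1/2}\le\varepsilon+\sigma\delta .
\]
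Hence $\|\vh\|\le2\delta$.

\emph{Bound on $t$.} The trace $\tr\vH=t+\tr\vY$ is the sum of two components of $\A(\vH)$. Hence $|t|\le\sqrt2\,\varepsilon+\delta\le(1+\sqrt2)\delta$.

Altogether,
\[
  \|\vH\|^2=t^2+2\|\vh\|^2+\|\vY\|^2\le(12+2\sqrt2)\,\delta^2\le16\,\delta^2,
\]
which is \eqref{eq:stable}. Finally, $\vX^{\#}$ fits the noisy data at least as well as $\vx\vx^*$ does. Therefore $\|\A(\vX^{\#})-\vb\|\le2\|\vn\|$, and the last assertion follows from \eqref{eq:stable}.\qed

\end{document}
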